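# On the Parameter Ratio of Differentiable Exact Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the ratio $\epsilon/\alpha$ can be in the differentiable exact penalty function of Vinante and Pintos. Consider any $m$ linear inequalities in $n\ge2$ variables that are irredundant, regular at every feasible point, and define a bounded set. We show that the Kuhn–Tucker points are local minima of the penalty function for all linear objectives only if $\epsilon/\alpha=O(nGm^{-(n+1)/(n-1)})$, where $G$ is the mean range of the constraints. Examples attain this bound within an absolute constant for $m\le2^{n/13}$, and within a factor $O(n^5)$ for all $m$. A corresponding lower bound for the condition number of the Hessian, at some linear objective, holds for every scaling of the constraints and all parameter values.

**Key Words.** Constrained optimization, differentiable exact penalty functions, augmented Lagrangian functions, penalty parameters, condition numbers, simple polytopes.

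## 1. Introduction

A differentiable exact penalty function replaces a constrained problem by a single smooth unconstrained minimization. The replacement is valid only when the parameters pass certain thresholds, so its usefulness depends on how demanding these are. For equality constraints $g(x)=0$, with Lagrangian $L$, Di Pillo and Grippo (Ref. 1) introduced the functions

$$L(x,\lambda)+(1/\epsilon)\|g(x)\|^2+\|M\nabla_xL(x,\lambda)\|^2, \tag{1}$$

to be minimized jointly in $x$ and $\lambda$; see also Bertsekas (Ref. 2).

Inequality constraints were treated in Ref. 3, with a matrix $M$ built from the constraint gradients, and by Vinante and Pintos (Ref. 4), with $M=\sqrt\alpha I$. The exactness results of Ref. 4 assume that the feasible points are regular and that $\epsilon/\alpha\to0$. Its experiments, on problems with at most four constraints, suggest that a fixed ratio is enough. Most runs with $0.01\le\epsilon/\alpha\le1$ converged, and $\epsilon/\alpha=1$ performed best. Later work strengthened the exactness properties of related functions and extended them to semidefinite constraints (Refs. 5–6). These results provide a threshold for each individual problem. We know of no earlier result showing that the threshold must deteriorate with the number of constraints.

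Here we prove that it must, already for linear constraints, and we find the rate. Put

$$\theta(n,m)=\frac nm\left(\frac2m\right)^{2/(n-1)}. \tag{2}$$

For bounded, regular, irredundant systems of $m$ linear inequalities in $n\ge2$ variables, with mean range $G$, we obtain three results.

(i) For *every* such system, if $\epsilon/\alpha>16\pi^2G\,\theta(n,m)$, there is a vertex at which exactness fails for all convex objectives minimized there (Theorem 4.1).

(ii) Rescaling the constraints changes $G$, but does not remove the difficulty. For every such system there is a linear objective for which, whatever $\epsilon$ and $\alpha$ are, the Hessian at the solution is either not positive definite or has condition number at least $1/[\pi^2\theta(n,m)]$ (Theorem 4.2).

(iii) Systems with at least $m$ constraints attain both bounds within a factor $O(n^5)$. For $m\le2^{n/13}$, the bound in (i) is attained within an absolute constant (Theorems 5.1 and 5.2).

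Thus the best possible ratio is of order $Gm^{-(n+1)/(n-1)}$ in each fixed dimension, and of order $Gn/m$ when $n<m\le2^{n/13}$. When $n$ grows and $m>2^{n/13}$, we do not know whether the factor $n^5$ can be removed.

The closest geometric work concerns condition measures in linear programming. The quantity behind (ii) is the measure $\bar\chi$ studied in Refs. 7–8, restricted to feasible bases. Dadush and Hähnle (Ref. 9) study polyhedra with well-conditioned feasible bases, and we use their device of following a segment through the normal cones. Bludov et al. (Ref. 10) use Freudenthal's triangulation (Ref. 11) to construct simple polytopes with controlled feasible bases in fixed dimension. Our first construction uses the same triangulation, but must also control the combined effect of all inactive constraints. Our second construction uses binary codes and the northwest corner rule for transportation problems (Ref. 12).

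## 2. Exact Penalty Function for Linear Constraints

We consider the problem

(P) $\min f(x)$, subject to $g(x)=Ax-b\le0$,

where $f:R^n\to R$ is twice continuously differentiable, $n\ge2$, and $A$ has rows $a_1^T,\ldots,a_m^T$. Let $F$ be the feasible set, $s(x)=b-Ax$ the vector of slacks, and $L=f+\lambda^Tg$.

We call the system of constraints *admissible* if:

(i) $F$ is nonempty and bounded;

(ii) every point of $F$ is regular, that is, its active gradients are linearly independent;

(iii) every constraint is active somewhere in $F$.

Then $F$ is a simple polytope with $m>n$ facets. At a vertex $v$, we denote by $B$ the set of the $n$ active indices and by $A_B$ the corresponding nonsingular submatrix. The ranges of the constraints, their mean, and their maximum are

$$G_j=\max_{x\in F}s_j(x),\qquad G=\frac1m\sum_jG_j,\qquad \bar G=\max_jG_j.$$

Introduce squared slack variables, and write $z_j\ge0$ for their squares. With $M=\sqrt\alpha I$, the function (1) becomes

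$$S(x,z,\lambda)=f+\lambda^T(g+z)+\frac1\epsilon\|g+z\|^2+\alpha\Big[\|\nabla_xL\|^2+4\sum_j\lambda_j^2z_j\Big], \tag{3}$$

where $\epsilon,\alpha>0$. The penalty function of Ref. 4 is

$$V(x,\lambda)=\min_{z\ge0}S=L+\frac1\epsilon\|g\|^2+\alpha\|\nabla_xL\|^2-\frac1\epsilon\|d\|^2, \tag{4}$$

$$d_j=-\min[0,\;g_j+(\epsilon\lambda_j/2)(1+4\alpha\lambda_j)]. \tag{5}$$

With $\Lambda=\mathrm{diag}[\lambda_j]$, its gradients are

$$\nabla_xV=(I+2\alpha\nabla^2f)\nabla_xL+(2/\epsilon)A^T(g+d), \tag{6}$$

$$\nabla_\lambda V=g+d+2\alpha A\nabla_xL+8\alpha\Lambda d. \tag{7}$$

Every Kuhn–Tucker (K–T) point is stationary for $V$, and $V=f$ there.

Throughout, $\rho=\epsilon/(4\alpha)$ and norms are Euclidean. The letters $c,C$ denote positive absolute constants, which may change from one occurrence to the next.

## 3. Relation between the Ratio $\epsilon/\alpha$ and the Local Minima of $V$

This section identifies the threshold for $\epsilon/\alpha$. For an admissible system and $x\in F$, put

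$$D(x)=\mathrm{diag}[s_j(x)],\qquad Q(x)=AA^T+4D(x).$$

Let $r(x)$ be four times the least eigenvalue of $Q(x)$, and let $r^*$ be the minimum of $r$ over the vertices. The function $r$ is concave, so $r^*$ is also its minimum over $F$.

Parts (b) and (c) below are versions of the sufficient conditions of Ref. 4. Part (a) shows that the threshold in them is necessary.

**Theorem 3.1.** Let the system be admissible.

(a) Let $v$ be a vertex with $\epsilon/\alpha>r(v)$. For every convex $f$ attaining its minimum over $F$ at $v$, the K–T point $(v,\lambda^*)$ is not a local minimum of $V$.

(b) If $\epsilon/\alpha<r^*$, then for every linear $f$ with a unique minimizer on $F$, the K–T point is a strict local minimum of $V$.

(c) Let $0<r_0<r^*$, and let $X\times T\subset R^n\times R^m$ be compact. For every $f$, there is $\bar\alpha>0$ such that, for $\alpha\le\bar\alpha$ and $\epsilon/\alpha\le r_0$, all stationary points of $V$ in $X\times T$ are K–T points.

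**Proof.** (a) Choose a unit vector $u$ with $u^TQ(v)u<\rho$. Let $\ell(x)$ be the vector supported on $B$ such that $\nabla f(x)+A^T\ell(x)=0$. Then $\ell(v)=\lambda^*$, and convexity gives

$$f(x)+\ell(x)^Tg(x)=f(x)+\nabla f(x)^T(v-x)\le f(v).$$

Define

$$x_t=v-(\epsilon t/2)A_B^{-1}u_B,\qquad z_t=s(x_t)-(\epsilon t/2)u,\qquad \lambda_t=\ell(x_t)+tu.$$

The components of $z_t$ in $B$ vanish, and the others are positive for small $t$. Substitution in (3) gives

$$V(x_t,\lambda_t)\le S(x_t,z_t,\lambda_t)\le f(v)+\alpha t^2[u^TQ(v)u-\rho+O(t)].$$

For small $t\ne0$, this is less than $f(v)=V(v,\lambda^*)$.

(b) The minimizer is a vertex $v$. Also, $\lambda_j^*>0$ for $j\in B$, since otherwise $f$ would be constant on an edge through $v$. Hence, near $(v,\lambda^*)$, we have $d_j=0$ for $j\in B$ and $d_j>0$ for $j\notin B$. There, $V$ is a polynomial. Up to terms of degree at least three, $V(v+\xi,\lambda^*+\nu)-f(v)$ equals

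$$H(\xi,\nu)=\frac1\epsilon\Big\|A_B\xi+\frac\epsilon2\nu_B\Big\|^2+\alpha\,\nu^T[Q(v)-\rho I]\nu. \tag{8}$$

This form is positive definite when $\epsilon/\alpha<r(v)$.

(c) Consider a convergent sequence of stationary points in $X\times T$, with $\alpha\to0$ and $\epsilon/\alpha\le r_0$. It suffices to show that its terms are eventually K–T points. By (7), $g+d\to0$. The limit $\bar x$ is therefore feasible, and $d\to s(\bar x)$.

Put $u=2(g+d)/\epsilon$. If $d_j>0$, then $u_j=-\lambda_j(1+4\alpha\lambda_j)$. Thus (6) and (7) give

$$\rho u=\Big\{A(I+2\alpha\nabla^2f)^{-1}A^T+4\,\mathrm{diag}\Big[\frac{d_j}{1+4\alpha\lambda_j}\Big]\Big\}u.$$

The matrix in braces tends to $Q(\bar x)$, whose eigenvalues exceed $r_0/4\ge\rho$. So $u=0$ eventually. Then $g=-d\le0$, $\nabla_xL=0$, and $\Lambda g=0$. If $\lambda_j\ne0$, we have $g_j=d_j=0$, and (5) gives $\lambda_j>0$ for small $\alpha$. □

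**Remark 3.1.** Suppose that (1) is applied to the squared slack problem with any matrix $M$ satisfying $\|M\|^2\le\alpha$ near the K–T point. The resulting function is at most $S$ nearby, and equals $S$ at that point. Hence part (a) holds for it as well.

The threshold is governed by a quantity that is invariant under nonsingular linear changes of the variables:

$$\kappa=\min\{u^TD(v)u:\ v\text{ a vertex},\ A^Tu=0,\ \|u\|=1\}. \tag{9}$$

Note that $0<\kappa\le\bar G$.

**Lemma 3.1.** Every admissible system satisfies $r^*\le16\kappa$. If the variables are chosen so that $A^TA=6\bar GI$, then the eigenvalues of $Q(v)$ lie in $[2\kappa,10\bar G]$ at every vertex. In particular, $r^*\ge8\kappa$ in these variables.

**Proof.** For $A^Tu=0$, we have $u^TQu=4u^TDu$, which proves the first claim. For the second, write $u=u_0+u_1$, with $A^Tu_0=0$ and $u_1$ in the range of $A$. Then

$$\kappa\|u_0\|^2\le u_0^TDu_0\le2u^TDu+2\bar G\|u_1\|^2.$$

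Consequently,

$$u^TQu=6\bar G\|u_1\|^2+4u^TDu\ge2\bar G\|u_1\|^2+2\kappa\|u_0\|^2\ge2\kappa\|u\|^2.$$

The same identity gives $u^TQu\le10\bar G\|u\|^2$. □

## 4. Bounds in Terms of the Number of Constraints

We now derive bounds that hold for all admissible systems. They rest on two lemmas.

**Lemma 4.1.** Let $0<\kappa_0\le\min_jw_j$. Suppose that, at a vertex,

$$\sum_{j\notin B}w_ju_j^2\ge\kappa_0\|u\|^2\qquad\text{whenever }A^Tu=0. \tag{10}$$

Then, for all $\xi\in R^n$,

$$\sum_{j=1}^m\frac{(a_j^T\xi)^2}{w_j}\le\frac2{\kappa_0}\|A_B\xi\|^2. \tag{11}$$

**Proof.** Put $u_j=a_j^T\xi/w_j$ for $j\notin B$, and choose $u_B$ so that $A^Tu=0$. Let $\Sigma$ be the part of the sum in (11) with $j\notin B$. By (10), $\kappa_0\|u_B\|^2\le\Sigma$. Hence

$$\Sigma=-u_B^TA_B\xi\le(\Sigma/\kappa_0)^{1/2}\|A_B\xi\|,$$

so that $\Sigma\le\|A_B\xi\|^2/\kappa_0$. The part with $j\in B$ has the same bound, because $w_j\ge\kappa_0$. □

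**Lemma 4.2.** Let the system be admissible, and let $w_1,\ldots,w_m>0$ have geometric mean $w$. There are a vertex and a unit vector $u$ such that

$$A^Tu=0,\qquad\sum_{j\notin B}w_ju_j^2\le\pi^2w\,\theta(n,m). \tag{12}$$

**Proof.** Let $\kappa_0>0$ be the minimum of the sum in (12), over all vertices and unit vectors with $A^Tu=0$. Each constraint $j$ is inactive at some vertex, and there we can take $u$ supported on $B\cup\{j\}$. Thus $\kappa_0\le w_j$, and Lemma 4.1 applies at every vertex.

Change the variables so that $\sum_ja_ja_j^T/w_j=I$. Taking the trace and using (11), we obtain

$$\sum_j\|a_j\|^2/w_j=n,\qquad\|A_B^{-1}\|\le(2/\kappa_0)^{1/2}. \tag{13}$$

For $\zeta\in R^n$, let $\mu(\zeta)\in R^m$ be the multiplier vector for maximizing $\zeta^Tx$ over $F$. It is unique by regularity. On the normal cone of a vertex, it is supported on $B$ and given by $A_B^{-T}\zeta$. Any segment splits into finitely many pieces, each lying in one such cone. Hence $\mu$ is Lipschitz continuous with constant $(2/\kappa_0)^{1/2}$.

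Since constraint $j$ is active somewhere, $\mu(a_j)$ is the $j$th unit vector. Put

$$\hat a_j=a_j/\|a_j\|,\qquad t_j=\sqrt{\kappa_0}/(2\|a_j\|).$$

Comparing $\mu(a_j)$ with $\mu(0)=0$ gives $t_j\le1/\sqrt2$. Comparing $\mu(\hat a_i)$ with $\mu(\hat a_j)$ gives, for $i\ne j$,

$$\|\hat a_i-\hat a_j\|\ge(\kappa_0/2)^{1/2}\big(\|a_i\|^{-2}+\|a_j\|^{-2}\big)^{1/2}\ge t_i+t_j.$$

Therefore, the open spherical caps with centers $\hat a_j$ and angular radii $t_j$ are disjoint.

For $0\le\beta\le1$ and $0\le\phi\le\pi/2$, we have $\sin\beta\phi\ge\beta\sin\phi$. So a cap of radius $\beta\pi/2$ occupies the fraction

$$\frac{\int_0^{\beta\pi/2}\sin^{n-2}\phi\,d\phi}{2\int_0^{\pi/2}\sin^{n-2}\phi\,d\phi}\ge\frac{\beta^{n-1}}2$$

of the sphere. It follows that $\sum_j(2t_j/\pi)^{n-1}\le2$.

Let $t$ be the geometric mean of the $t_j$. Apply the arithmetic–geometric mean inequality to this last sum and to the sum in (13). The results are

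$$(2t/\pi)^2\le(2/m)^{2/(n-1)},\qquad t^2\ge\kappa_0m/(4wn).$$

Together, they give $\kappa_0\le\pi^2w\,\theta(n,m)$. □

**Theorem 4.1.** Every admissible system satisfies

$$r^*\le16\pi^2G\,\theta(n,m). \tag{14}$$

If $\epsilon/\alpha$ exceeds the right-hand side, there is a vertex $v$ such that, for every convex objective minimized at $v$, the K–T point $(v,\lambda^*)$ is not a local minimum of $V$.

Moreover, for any $\epsilon$ and $\alpha$, all but at most $32n\bar G\alpha/\epsilon$ of the facets have this failure at each of their vertices.

**Proof.** Use Lemma 4.2 with $w_j=G_j$. Since $s_j(v)\le G_j$ and $w\le G$, we get $\kappa\le\pi^2G\,\theta(n,m)$. Lemma 3.1 gives (14), and Theorem 3.1(a) gives the failure.

Next, let $v$ be a vertex with $r(v)\ge\epsilon/\alpha$. Then (10) holds with $w_j=\bar G$ and $\kappa_0=\epsilon/(16\alpha)$, which also implies $\kappa_0\le\bar G$. So (11) holds. That inequality is invariant under linear changes of the variables, and we may now take $A^TA=I$. It yields $\|a_j\|^2\ge\kappa_0/(2\bar G)$ for each $j\in B$. Since $\sum_j\|a_j\|^2=n$, at most $2n\bar G/\kappa_0$ indices satisfy this inequality. Theorem 3.1(a) applies at all vertices of the remaining facets. □

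The next result involves no normalization of the constraints.

**Theorem 4.2.** Every admissible system has a vertex $v$ with the following property. Let $f$ be linear with unique minimizer $v$, and let $\epsilon,\alpha>0$ be arbitrary. If $\nabla^2V(v,\lambda^*)$ is positive definite, its condition number is at least $1/[\pi^2\theta(n,m)]$.

**Proof.** Take $v$ and $u$ from Lemma 4.2, with all $w_j=1$. By (8),

$$H(0,\nu)=\alpha\|A^T\nu\|^2+\sum_{j\notin B}h_j\nu_j^2,\qquad h_j=4\alpha s_j(v)-\epsilon/4.$$

Let $h=\max_{j\notin B}h_j$. Positive definiteness gives

$$0<H(0,u)\le h\sum_{j\notin B}u_j^2.$$

Thus $h>0$, and the least eigenvalue of $H$ is at most $h\pi^2\theta(n,m)$. Taking for $\nu$ a coordinate vector with $h_j=h$ shows that the greatest eigenvalue is at least $h$. □

The proof does not use the values of the $h_j$. It therefore also applies when each constraint has its own penalty parameters, and when $\alpha\|\nabla_xL\|^2$ is replaced by any positive semidefinite quadratic form in $\nabla_xL$.

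## 5. Sharpness Results

In this section, we construct systems for which $\kappa$ is large. We will combine systems in disjoint groups of variables. Such a product of admissible systems is admissible and, by (9), its $\kappa$ is the least $\kappa$ of the factors. The factor $0\le x_i\le1$ has $\kappa=1/2$ and ranges equal to one.

**Lemma 5.1.** (a) Suppose that finitely many feasible points are given, each with exactly $n$ active constraints, whose gradients are independent. Suppose that the cones generated by these sets of gradients cover $R^n$, and that every constraint is active at one of the points. Then the system is admissible, and these points are its vertices.

(b) Suppose that, at every vertex of an admissible system, $s_j(v)\ge\delta>0$ for $j\notin B$ and

$$\sum_{j\notin B}\frac{(a_j^T\xi)^2}{s_j(v)}\le\tau\|A_B\xi\|^2\qquad\text{for all }\xi. \tag{15}$$

Then $1/\kappa\le\tau+1/\delta$.

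**Proof.** (a) Every linear function attains its maximum over $F$ at one of the given points, so $F$ is their convex hull. The active set of any feasible point is contained in that of a vertex, which gives regularity.

(b) Given $u$ with $A^Tu=0$, choose $\xi$ so that $A_B\xi=u_B$. The Cauchy–Schwarz inequality gives

$$\|u_B\|^2=-\sum_{j\notin B}u_ja_j^T\xi\le(\tau\,u^TDu)^{1/2}\|u_B\|.$$

Thus $\|u_B\|^2\le\tau\,u^TDu$. Also, $\sum_{j\notin B}u_j^2\le u^TDu/\delta$. □

**Lemma 5.2.** For all $m>n\ge2$, there is an admissible system in $n$ variables, with at least $m$ constraints, such that $\kappa/\bar G\ge cn^{-5}\theta(n,m)$.

**Proof.** Let $N\ge1$ be an integer, let $N_l\in\{N,N+1\}$, and put $K=\prod_{l=1}^{n-1}[-N_l,N_l]$. For $k\in R^{n-1}$, set $k_0=0$ and

$$\omega(k)=\sum_{0\le i<l\le n-1}(k_i-k_l)^2.$$

Write $x=(x',x_n)$ and $Z=64n^2N^2$. We take the constraints

$$s_k(x)=\omega(k)+x_n-k^Tx'\ge0,\qquad s_*(x)=Z-x_n\ge0,$$

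where $k$ ranges over the integer points of $K$. Let $m'$ be their total number.

*Step 1. Vertices.* The hyperplanes on which some $k_i-k_l$ is an integer divide $K$ into the simplices of Freudenthal's triangulation. Each simplex $\sigma$ has vertices $k^0,\ldots,k^{n-1}$, whose successive differences are the unit vectors in some order. It contains no other integer point, and is described by inequalities $\beta_{il}\le k_i-k_l\le\beta_{il}+1$ with integer $\beta_{il}$. Define

$$\phi_\sigma(k)=\sum_{0\le i<l\le n-1}(k_i-k_l-\beta_{il})(k_i-k_l-\beta_{il}-1).$$

This function vanishes at the vertices of $\sigma$, and lies in $[2,Z/2]$ at the other integer points of $K$. Keeping only the terms with $i=0$, and using $2t(t-1)\ge t^2-1$, we obtain for integer $k$

$$1+\|k-k^0\|^2\le2\phi_\sigma(k)+n. \tag{16}$$

Since $\phi_\sigma-\omega$ is affine, there is a point $x$ with $s_k(x)=\phi_\sigma(k)$ for all $k$. It satisfies $s_*\ge Z/2$. We call it a point of the first kind.

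If $\sigma$ has a facet $\sigma'$ in the boundary hyperplane $\pm k_l=N_l$, we also define a point of the second kind by

$$s_k(x)=\phi_\sigma(k)+t(N_l\mp k_l),\qquad t=[Z-\phi_\sigma(0)]/N_l\ge2.$$

Its active constraints are $s_*$ and those indexed by the vertices of $\sigma'$.

At points of both kinds, the $n$ active gradients are independent, and the inactive slacks lie in $[2,3Z]$. The rows of $A$ are $(k,-1)$ and $(0,1)$. The cones of the first kind fill the cone over $K\times\{-1\}$, which has $(0,-1)$ in its interior. Any vector outside this cone is a boundary point of it plus a positive multiple of $(0,1)$, and so lies in a cone of the second kind. By Lemma 5.1(a), the system is admissible and $\bar G\le3Z$.

*Step 2. Estimate of $\kappa$.* At a vertex, let $\|A_B\xi\|\le1$, and put $h(k)=k^T\xi'-\xi_n$. For the first kind, $|h(k^0)|\le1$, and successive differences give $\|\xi'\|\le2$.

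For the second kind, $\sigma'$ omits either $k^0$ or $k^{n-1}$. The components of $\xi'$ other than $\xi_l$ therefore have norm at most 2. Since $|\xi_n|\le1$, evaluating $h$ at a vertex of $\sigma'$ gives $N_l|\xi_l|\le2+4N\sqrt n$. Also, $|h(k^0)|\le1+|\xi_l|$.

In both cases, (16) yields

$$h(k)^2\le Cn\big(1+\|k-k^0\|^2\big)\le Cn[2\phi_\sigma(k)+n].$$

An inactive slack $s_k$ is at least $\max[2,\phi_\sigma(k)]$, so its term in (15) is at most $Cn^2$. The same holds for $s_*$ when it is inactive, since $\xi_n=-h(0)$ and $s_*\ge Z/2$. Lemma 5.1(b) now gives

$$\kappa\ge c/(n^2m'),\qquad\bar G\le Cn^2N^2. \tag{17}$$

*Step 3. Choice of the box.* Suppose that $m\ge3^{n-1}$. Start with all $N_l=1$, and increase them cyclically, one at a time, until $\prod_l(2N_l+1)\ge m$. The product is then at most $2m$. Hence $m'\le3m$ and $N^{n-1}\le m$, and (17) proves the claim.

If $m<3^{n-1}$, use all $N_l=1$ in the dimension $n'\le n$ for which $m\le3^{n'-1}<3m$. Then add $n-n'$ unit intervals. This gives $\kappa/\bar G\ge c/(n^4m)$, which suffices because $\theta(n,m)\le n/m$. □

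To remove the powers of $n$, we need most facets to meet the edges leaving them at angles bounded away from zero. The next lemma produces exponentially many such facets, at the cost of many more auxiliary constraints. A product construction will then make the auxiliary constraints negligible.

Let $q$ be a sufficiently large multiple of 12. There is a set $E\subset\{-1,1\}^q$ of $2^{q/12}$ *codewords* such that

$$p^Tp'\le q/2\quad(p\ne p'),\qquad\sum_{p\in E}(p^T\xi)^2\le2|E|\,\|\xi\|^2\quad\text{for all }\xi. \tag{18}$$

To see this, choose the codewords independently and uniformly. By Hoeffding's inequality (Ref. 13), a sum of $k$ independent random signs exceeds $t>0$ with probability at most $\exp(-t^2/2k)$. The first condition therefore fails with probability at most $2^{q/6}e^{-q/8}$. Some off-diagonal entry of $\sum pp^T$ exceeds $|E|/q$ in modulus with probability at most $2q^2\exp(-|E|/2q^2)$. Both probabilities tend to zero, and the bound on the entries implies the second condition.

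**Lemma 5.3.** There is an admissible system in $q$ variables, with feasible set $F_0$ and at most $10^q$ constraints, which includes the constraints

$$e_p(x)=73q^2/24-p^Tx\ge0,\qquad p\in E, \tag{19}$$

and has the following properties.

(i) The norms of the gradients and the ranges are at most $q^C$. At every vertex, $\|A_B^{-1}\|\le q^C$ and the inactive slacks are at least $q^{-C}$.

(ii) On $F_0$, we have $e_p\le7q^2$, and $e_p+e_{p'}\ge q^2/25$ for $p\ne p'$.

(iii) If $e_p$ is active at a vertex, the corresponding column of $A_B^{-1}$ has norm at most $Cq^{-1/2}$.

**Proof.** We attach a spike to a standard polytope in the direction of each codeword. We then cut off the tips by (19), and perturb the result to make it regular.

*Step 1. Constraints.* For nonzero $y\in\{-1,0,1\}^q$, let $|y|$ be the size of its support, and put

$$h_y(x)=|y|(4q-|y|)-y^Tx.$$

Let $\Pi$ be the polytope defined by all the inequalities $h_y\ge0$. Consider a signed permutation of $(4q-1,4q-3,\ldots,2q+1)$. At this point, $h_y=0$ exactly when $y$ is the sign pattern of the $i$ entries of largest modulus, for some $i$. All other $h_y$ are at least one.

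We call these $q$ patterns a *chain* $\sigma$, and denote the point by $x^\sigma$. Successive members of a chain differ by signed unit vectors. The cones generated by the chains cover $R^q$, so the points $x^\sigma$ are the vertices of $\Pi$.

Set $\gamma=37q/12-1/(2q)$. The number $h_y(\gamma p)$ is an integer plus $y^Tp/(2q)$, and is a positive integer when $y^Tp=0$. Thus

$$1/(2q)\le|h_y(\gamma p)|\le7q^2.$$

Say that $p$ *violates* $y$ if $h_y(\gamma p)<0$. In that case, $y^Tp\le|y|$ gives $|y|>4q-\gamma$. Since $t(4q-t)$ increases on $[0,q]$, it follows that

$$y^Tp>4q-\gamma>11q/12.$$

So the last member of any chain containing $y$ agrees with $p$ in more than $11q/12$ positions. By (18), at most one codeword violates members of a given chain.

For a chain $\sigma$, let $J$ be the set of violated members and $J'$ the set of the others. The first member always belongs to $J'$. If $J\ne\emptyset$, let $p$ be the corresponding codeword, and put $\hat h_y=h_y/|h_y(\gamma p)|$ for $y\in\sigma$. If $J=\emptyset$, put $\hat h_y=h_y$.

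For a number $\eta>0$ to be chosen, $F_0$ is defined by (19) and

$$h_y\ge0,\qquad\text{if no codeword violates }y, \tag{20}$$

$$\hat h_y+\hat h_{y'}-\eta|y||y'|\ge0,\qquad\text{if }y\in J,\ y'\in J'\text{ for some chain}. \tag{21}$$

Each pair in (21) is listed once. Its normalization is unambiguous, because $y$ determines $p$. The number of constraints is at most $2^q+3^q+9^q\le10^q$.

*Step 2. Bases.* For each chain, form an array with rows indexed by $\{0\}\cup J$ and columns indexed by $J'$, both ordered by support size. With $\hat h_0=0$, every cell represents an inequality of the form (21). Those in row 0 are positive multiples of (20). A *staircase* is a path from the first cell to the last that advances by one row or one column at each step.

A basis of the first kind is a staircase of this array. If $J\ne\emptyset$, a basis of the second kind consists of $e_p$ and a staircase of the array with row 0 deleted. Each basis has $q$ constraints. Every constraint belongs to a basis; for (19), note that $p$ violates itself.

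The functions $\hat h_y$, $y\in\sigma$, are affine coordinates on $R^q$. The linear part of this change of coordinates and its inverse have norms at most $q^C$. For the first kind, the values of the staircase constraints determine these coordinates by successive subtractions.

For the second kind, they determine the coordinates up to adding $-t$ on $J$ and $t$ on $J'$. This corresponds to the displacement $t(\gamma p-x^\sigma)$. Since $|p^Tx|\le3q^2$ on $\Pi$,

$$p^T(\gamma p-x^\sigma)\ge q^2/13,\qquad\|\gamma p-x^\sigma\|\le8q^{3/2}.$$

Thus the value of $e_p$ determines $t$.

Every basis matrix is therefore nonsingular, with inverse of norm at most $q^C$. The column corresponding to $e_p$ is $(\gamma p-x^\sigma)/[p^T(\gamma p-x^\sigma)]$, whose norm is at most $104q^{-1/2}$. These matrices do not depend on $\eta$.

*Step 3. Feasibility.* For $p'\ne p$, direct calculation and (18) give

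$$\frac{q^2}{24}\le e_p(x^\sigma)\le\frac{145q^2}{24},\qquad e_p(\gamma p)=\frac12-\frac{q^2}{24},\qquad\frac{3q^2}2\le e_{p'}(\gamma p)\le\frac{147q^2}{24}. \tag{22}$$

First let $\eta=0$. The solution of a basis of the first kind is $x^\sigma$. There, the constraints of the array vanish, and all others have slack at least $q^{-C}$.

By (22), the solution of a basis of the second kind is $(1-t)x^\sigma+t\gamma p$, with $1/2\le t\le199/200$. At $\gamma p$, the constraints (20) have slack at least $1/(2q)$, and the constraints (21) associated with $p$ vanish. Those associated with other codewords are positive, because $p$ violates no member of their chains. Hence, at the basic solution, all constraints other than $e_p$ and those of the reduced array have slack at least $q^{-C}$.

For $\eta>0$, the basic solutions and their slacks change by at most $\eta q^C$. Fix $\eta$ to be a sufficiently large negative power of $q$, with absolute exponent. Then the positive slacks just considered remain at least $q^{-C}$, and no slack changes by more than one.

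It remains to examine a cell $(y,y')$ of the relevant array that is off the staircase. Suppose that the staircase leaves column $y'$ in an earlier row $y_0$. All row steps from $y_0$ to $y$ occur in columns of support size at least $|y'|+1$. Subtracting the equations along these steps gives

$$\hat h_y-\hat h_{y_0}\ge\eta(|y|-|y_0|)(|y'|+1).$$

Adding the equation of the cell $(y_0,y')$ shows that $(y,y')$ has slack at least $\eta$. Otherwise, the staircase leaves row $y$ in an earlier column, and the argument is symmetric. Thus every basic solution is feasible, and all its nonbasic slacks are at least $q^{-C}$.

*Step 4. Covering.* Given $\zeta\in R^q$, choose a chain such that

$$\zeta=-\sum_{y\in\sigma}\mu_y\nabla\hat h_y,\qquad\mu_y\ge0.$$

If $J=\emptyset$, this places $\zeta$ in the cone of a basis of the first kind. Otherwise, let $p$ be the codeword of the chain, and define on $R^q$ the continuous, positively homogeneous function

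$$\psi(\zeta)=\max_{x\in\Pi}\zeta^Tx-\gamma\zeta^Tp.$$

On the cone of any chain with codeword $p$,

$$\psi(\zeta)=\sum_{y\in J'}\mu_y-\sum_{y\in J}\mu_y.$$

On the cone of any other chain, $\psi$ is positive except at zero.

If $\psi(\zeta)\ge0$, prescribe the sum $\psi(\zeta)$ for row 0, and the sums $\mu_y$ for the other rows and the columns. The northwest corner rule realizes these sums by nonnegative weights on a staircase. So $\zeta$ lies in a cone of the first kind.

If $\psi(\zeta)<0$, then $\psi(-p)>0$ implies that $\psi(\zeta-tp)=0$ for some $t>0$. The vector $\zeta-tp$ lies in the cone of a chain with codeword $p$. Applying the same rule to that chain, without row 0, places $\zeta$ in a cone of the second kind.

By Lemma 5.1(a), the system is admissible, and its vertices are the basic solutions above. Steps 2 and 3 give (i) and (iii). By (22) and the choice of $\eta$, the inequalities in (ii) hold at all vertices, and hence on $F_0$. □

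**Lemma 5.4.** For every sufficiently large multiple $q$ of 12, there is an admissible system in $48q$ variables, with at least $16^q$ constraints, such that $G\le C$ and $\kappa\ge cq/16^q$.

**Proof.** Let $\delta=q^{-C}\le1$ be a lower bound for the inactive slacks at the vertices of $F_0$. Take the product of 48 copies of $F_0$, with variables $x^1,\ldots,x^{48}$. For every $\mathbf p=(p_1,\ldots,p_{48})\in E^{48}$, add the constraint

$$e_{\mathbf p}(x)=\sum_{l=1}^{48}e_{p_l}(x^l)\ge\delta/2.$$

There are $16^q$ new constraints and at most $48\cdot10^q$ old ones. By Lemma 5.3(ii), at any point of the product at most one new constraint has slack below $q^2/51$. At a vertex of the product, each $e_{\mathbf p}$ is either zero or at least $\delta$.

The vertices of the new polytope are therefore the surviving old vertices and the points where a hyperplane $e_{\mathbf p}=\delta/2$ crosses an old edge. Such an edge starts at a vertex $v$ with $e_{\mathbf p}(v)=0$, and relaxes one of the constraints $e_{p_l}$. The crossing occurs at a fraction between $q^{-C}$ and $1/2$ of its length. So the inactive slacks at all vertices are at least $q^{-C}$.

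The active matrix at a crossing is obtained from that at $v$ by replacing the row of $e_{p_l}$ with the sum of the 48 rows of $e_{p_1},\ldots,e_{p_{48}}$. It is nonsingular, with inverse of norm at most $q^C$. The column of the inverse corresponding to the replaced row is unchanged, and has norm at most $Cq^{-1/2}$.

Every new constraint is active at a crossing. Every old constraint active at a removed vertex stays active at one of the adjacent crossings. Hence the system is admissible.

Now multiply all old constraints by a sufficiently large fixed power of $q$. This divides their columns in $A_B^{-1}$ by the same factor. Since at most one new constraint is active at any vertex, we obtain

$$\|\xi\|^2\le(C/q)\|A_B\xi\|^2 \tag{23}$$

at every vertex. By (18),

$$\sum_{\mathbf p}\Big(\sum_lp_l^T\xi^l\Big)^2\le96\cdot16^q\|\xi\|^2.$$

The new constraints with slack at least $q^2/51$ thus contribute at most $C16^qq^{-2}\|\xi\|^2$ to the sum in (15). All remaining inactive constraints together contribute at most $q^C10^q\|\xi\|^2$. For large $q$, it follows from (23) that (15) holds with $\tau=C16^q/q^3$. Lemma 5.1(b) gives $\kappa\ge cq^3/16^q$.

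The new constraints have ranges at most $336q^2$, and the ranges of the old ones sum to at most $q^C10^q$. Hence $G\le Cq^2$. Dividing all constraints by $q^2$ completes the proof. □

We can now state how far the ratio can be improved. Let $R(n,m)$ be the supremum of $r^*/G$ over the admissible systems with $n$ variables and at least $m$ constraints.

**Theorem 5.1.** For all $m>n\ge2$,

$$cn^{-5}\,\theta(n,m)\le R(n,m)\le16\pi^2\,\theta(n,m). \tag{24}$$

If in addition $m\le2^{n/13}$, then

$$c\,n/m\le R(n,m)\le16\pi^2\,n/m. \tag{25}$$

**Proof.** The upper bounds follow from Theorem 4.1, since $\theta(n,m)$ decreases with $m$ and is at most $n/m$. By Lemma 3.1, any admissible system can be given $r^*\ge8\kappa$ by a change of variables, which preserves $\kappa$ and $G$. Lemma 5.2 therefore proves (24).

For (25), let $q$ be the least value allowed in Lemma 5.4 such that $16^q/(96q)\ge m/n$. By minimality and $m>n$,

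$$16^q/q\le Cm/n\le C\,2^{n/13}.$$

Thus $52q\le n+13\log_2(Cq)$. This implies $48q\le n$ whenever $n$ exceeds an absolute constant $n_0$.

For such $n$, take the product of $\lfloor n/(48q)\rfloor\ge n/(96q)$ copies of the system of Lemma 5.4, and use unit intervals for the remaining variables. The product has at least $m$ constraints, $G\le C$, and $\kappa\ge cn/m$. For $n\le n_0$, both $n$ and $m$ are bounded, and (25) follows from (24). □

**Theorem 5.2.** For all $m>n\ge2$, there are an admissible system with $n$ variables and at least $m$ constraints, and parameters $\epsilon,\alpha$, with the following property. For every linear objective with a unique minimizer, the Hessian of $V$ at the K–T point is positive definite and has condition number at most $Cn^5/\theta(n,m)$.

**Proof.** Take the system of Lemma 5.2, in variables for which $A^TA=6\bar GI$. Choose $\epsilon/\alpha=2\kappa$ and $\epsilon\alpha=1$. Lemma 4.1, with $w_j=\bar G$ and $\kappa_0=\kappa$, gives

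$$3\kappa\|\xi\|^2\le\|A_B\xi\|^2\le6\bar G\|\xi\|^2.$$

The first term in (8) lies between

$$(\alpha/2)\|A_B\xi\|^2-\alpha\rho\|\nu\|^2\quad\text{and}\quad2\alpha\|A_B\xi\|^2+2\alpha\rho\|\nu\|^2.$$

Since $\rho=\kappa/2$, Lemma 3.1 yields

$$\alpha\kappa\,\|(\xi,\nu)\|^2\le H(\xi,\nu)\le12\alpha\bar G\,\|(\xi,\nu)\|^2.$$

The condition number is thus at most $12\bar G/\kappa\le Cn^5/\theta(n,m)$. □

## 6. Numerical Example

The restriction on $\epsilon/\alpha$ is already significant for small, well-scaled problems.

**Example 6.1.** (Regular polygon)

Minimize a convex function $f(x_1,x_2)$,

subject to $x_1\cos\phi_j+x_2\sin\phi_j\le1$, $\quad j=1,\ldots,m$,

where $m\ge5$, $h=\pi/m$, and $\phi_j=(2j-1)h$.

By symmetry, $r(v)=r^*$ at every vertex. At $v=(1/\cos h,0)$, we have $B=\{1,m\}$ and

$$s_j=1-\cos\phi_j/\cos h\le(1-\cos\phi_j)/\cos h.$$

Hence

$$\Sigma=\sum_{j\notin B}\frac{\sin^2\phi_j}{s_j}\ge\cos h\sum_{j\notin B}(1+\cos\phi_j)\ge(m-4)\cos h.$$

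Put $u_j=\sin\phi_j/s_j$ for $j\notin B$, and $u_m=-u_1=\Sigma/(2\sin h)$. Then $A^Tu=0$, $u^TDu=\Sigma$, and $\|u\|^2\ge\Sigma^2/(2\sin^2h)$. By Lemma 3.1,

$$r^*\le\frac{32\sin^2(\pi/m)}{(m-4)\cos(\pi/m)}. \tag{26}$$

Table 1. Bound (26) for Example 6.1, rounded upward.

| $m$ | 9 | 16 | 34 | 100 | 1000 |
|---|---|---|---|---|---|
| Bound for $r^*$ | 0.80 | 0.11 | 0.0092 | 3.3E−4 | 3.2E−7 |

The bound decreases with $m$. For $m\ge9$ and $\epsilon/\alpha=1$, no K–T point at a vertex is a local minimum of $V$, whatever the convex objective. For $m\ge34$, the same is true throughout the range $0.01\le\epsilon/\alpha\le1$. The two active gradients alone would give only $r^*\le8\sin^2(\pi/m)$, which is of order $m^{-2}$. The further factor $1/m$ comes from the inactive constraints.
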